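\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pk}{\mathcal{P}_{[k]}}
\newcommand{\onek}{\bm{1}_{[k]}}
\newcommand{\zerok}{\bm{0}_{[k]}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\unfold}{Unfold}

\title[]{The Dimension of the Set of Tensor Norm Landscapes on the Partition Lattice}
\author{Claude}
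\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A real tensor of order $k$ has one unfolding for each partition of $\{1,\dots,k\}$, and the spectral norms of these unfoldings form its norm landscape. Inequalities between these norms are known. We ask whether the norms also satisfy equations, and whether they determine the tensor. For every format with mode dimensions at least two, we express the dimension of the set of landscapes through linear spans of singular vector tuples. For $d\times\cdots\times d$ tensors we evaluate it for all but finitely many pairs $(d,k)$, including all $d\geq2$ when $k\geq10^4$: it is the smaller of the $k$th Bell number and $d^k-k\binom d2$. For large $d$ this gives a sharp transition at $k\sim e\,d\ln d$. Below it, the norms satisfy no polynomial identity. Above it, they determine a generic tensor up to finitely many possibilities, modulo orthogonal changes of basis in the modes. For fixed $d$ and large $k$, the unfoldings of order $d+1$ already determine a generic tensor in this sense, while those of order at most $d$ do not.
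\end{abstract}

\maketitle

\section{Introduction}

Higher-order tensors are often studied through their unfoldings, which are obtained by merging groups of modes. Wang, Dao Duc, Fischer and Song~\cite{WDFS} indexed the unfoldings of an order-$k$ tensor by the partitions of $[k]=\{1,\dots,k\}$ and called the resulting collection of operator norms the \emph{norm landscape}. They proved that the spectral norm is monotone on the partition lattice and compared its values at any two partitions. They also raised the converse problem of what an equality between unfolding norms reveals about a tensor. Such equalities hold for special tensors, such as the orthogonally decomposable ones. It is natural to ask instead how much information the landscape of a typical tensor carries.

Two lines of work are close to this question. The first asks which singular values of matricizations can occur together. It treats the single-mode flattenings~\cite{HU,HKU,DSD,Seigal} and the nested flattenings of the tensor train format~\cite{Kramer}. These works use at most $k$ partitions, each with two blocks, whereas the landscape has superexponentially many entries. The second line concerns the singular vector tuples of one tensor. Friedland and Ottaviani~\cite{FO} counted them, and Draisma, Ottaviani and Tocino~\cite{DOT} computed their span when no mode is too large; see~\cite{ST,TV} for other formats. Turatti~\cite{Turatti} showed that, in the formats of~\cite{DOT}, the tuples determine a generic tensor up to scale. The landscape, however, records no singular vector and only one singular value of each unfolding.

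Our aim is to compute the dimension of the set of all landscapes. For $d\times\cdots\times d$ tensors there are two evident upper bounds. One is the number of partitions, the Bell number $\beta_k$. The other is $N=d^k-k\binom d2$, the number of parameters left after orthogonal changes of basis in the modes. We prove that the dimension equals $\min\{\beta_k,N\}$ for all but finitely many pairs $(d,k)$. Outside this finite set of pairs, the unfolding norms therefore satisfy no polynomial identity when $\beta_k\leq N$, and they determine a generic tensor up to finitely many orthogonal equivalence classes when $\beta_k\geq N$. We also show that, for fixed $d$ and large $k$, the lowest level of the lattice that suffices for such a determination is $d+1$. We are not aware of earlier results on equations between the norms of all unfoldings, or on recovering a tensor from them.

The difficulty is that the gradient of an unfolding norm is a normalized best rank-one approximation, for which there is no formula. We show that the singular tuples of different unfoldings can be permuted independently by analytic continuation. As far as linear dependence is concerned, each maximizer may then be replaced by any other singular tuple of the same unfolding. Rado's theorem on independent transversals turns this freedom into an exact formula, valid in every format.

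Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:tuples} proves the independence of singular tuples, and Section~\ref{sec:formula} derives the dimension formula. Section~\ref{sec:spans} estimates the terms of the formula, and Section~\ref{sec:cubical} applies it to tensors with equal mode dimensions. Section~\ref{sec:discussion} describes what remains open.

\section{Norm landscapes and their dimension}\label{sec:setup}

Throughout, $k\geq2$ and $d_1,\dots,d_k\geq2$. For $B\subseteq[k]$ let $V_B=\bigotimes_{n\in B}\R^{d_n}$, with the standard inner product. Put $V=V_{[k]}$ and $D=\dim V$. We write $\Pk$ for the lattice of partitions of $[k]$, with finest element $\zerok$ and coarsest element $\onek$, and we set $\beta_k=|\Pk|$. A property holds for \emph{generic} tensors if it holds outside a proper algebraic subset.

\begin{defn}[Norm Landscape~\cite{WDFS}]
For $\tA\in V$ and $\pi=\{B_1,\dots,B_\ell\}\in\Pk$, let
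\[
\norm{\tA}_\pi=\norm{\unfold_\pi(\tA)}_\sigma
=\max\{\ip{\tA}{x_1\otimes\cdots\otimes x_\ell}\colon x_i\in V_{B_i},\ \norm{x_i}_2=1\}.
\]
For $\cS\subseteq\Pk$, the \emph{landscape of $\tA$ on $\cS$} is $L_\cS(\tA)=(\norm{\tA}_\pi)_{\pi\in\cS}$. The image $L_\cS(V)$ is semialgebraic, and we denote its dimension by $\delta(\cS)$.
\end{defn}

The group $G=O(d_1)\times\cdots\times O(d_k)$ acts on $V$ and preserves the landscape. At best, then, the landscape identifies a $G$-orbit.

\begin{defn}
A family $\cS$ is \emph{independent} if no nonzero polynomial vanishes on $L_\cS(V)$. It is \emph{finitely determining} if, for generic $\tA\in V$, the tensors $\tA'\in V$ with $L_\cS(\tA')=L_\cS(\tA)$ form finitely many $G$-orbits.
\end{defn}

Independence is equivalent to $\delta(\cS)=|\cS|$, and also to $L_\cS(V)$ having nonempty interior. We call the format \emph{cubical} if $d_n=d$ for all $n$. In that case we put
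\[
N=d^k-k\binom d2,
\]
and we call a family of partitions \emph{symmetric} if it is invariant under permutations of $[k]$.

\begin{rmk}
The count $\min\{|\cS|,N\}$ does not give $\delta(\cS)$ for every family. Let $\cS$ consist of the $\beta_s$ partitions that have $\{s+1,\dots,k\}$ as a block. Their norms depend only on the $d^s\times d^s$ Gram matrix of one matricization. They are therefore dependent once $\beta_s>d^{2s}$, however large $k$ and $N$ may be.
\end{rmk}

\section{Singular tuples of general tensor unfoldings}\label{sec:tuples}

We now pass to $V_\CC=V\otimes\CC$ and extend all inner products bilinearly. Let $\pi=\{B_1,\dots,B_\ell\}$ with $\ell\geq2$, and write $W_i=V_{B_i}\otimes\CC$ and $n_i=\dim W_i$. For nonzero vectors $x_i\in W_i$ and for $\xi=(\xi_i)\in\bigoplus_ix_i^\perp$, put
\[
\hat x=x_1\otimes\cdots\otimes x_\ell,\qquad
\hat\xi=\sum_{i=1}^\ell x_1\otimes\cdots\otimes x_{i-1}\otimes\xi_i\otimes x_{i+1}\otimes\cdots\otimes x_\ell .
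\]

\begin{defn}[Singular Tuples~\cite{Lim,FO}]
A point $x\in\prod_i\PP(W_i)$ is a \emph{$\pi$-singular tuple} of $\tA\in V_\CC$ if there are scalars $\lambda_i$ with
\begin{equation}\label{eq:singular}
\tA(x_1,\dots,x_{i-1},\,\cdot\,,x_{i+1},\dots,x_\ell)=\lambda_ix_i\qquad\text{for all }i\in[\ell].
\end{equation}
Equivalently, $\ip{\tA}{\hat\xi}=0$ for all $\xi\in\bigoplus_ix_i^\perp$. We write $Z_\pi(\tA)\subset\PP(V_\CC)$ for the set of corresponding points $[\hat x]$, and we set $Z_{\onek}(\tA)=\{[\tA]\}$.
\end{defn}

A tuple is \emph{isotropic} if $\ip{x_i}{x_i}=0$ for some $i$. Otherwise we normalize it by $\ip{x_i}{x_i}=1$. The splittings $W_i=\CC x_i\oplus x_i^\perp$ then decompose $\tA$ into components $\tA_I\in\bigotimes_{i\in I}x_i^\perp$ for $I\subseteq[\ell]$. The tuple is singular exactly when the components with $|I|=1$ vanish, and in that case every $\lambda_i$ equals $\lambda=\tA_\emptyset$. The Jacobian of the equations with respect to $x$ is the symmetric form
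\[
\mathsf H(\xi,\eta)=\sum_{i\neq j}\tA_{ij}(\xi_i,\eta_j)-\lambda\sum_i\ip{\xi_i}{\eta_i}
\qquad\text{on }\bigoplus_ix_i^\perp .
\]
We call a singular tuple \emph{regular} if it is not isotropic and $\mathsf H$ is nondegenerate. A regular tuple is a simple solution of the equations, and it persists analytically when $\tA$ is perturbed.

It is known that a generic tensor has only regular tuples~\cite{FO}. We need a description of the exceptions.

\begin{lem}[Irregular Tuples]\label{lem:irregular}
The pairs $(\tA,x)$ in which $x$ is an irregular $\pi$-singular tuple of $\tA$ form a finite union of irreducible sets of dimension $D-1$, of the following two kinds.
\begin{enumerate}
\item[(I)] All pairs with $x\in Y$, where $Y$ is an irreducible component of the set of tuples whose isotropic factors are those indexed by a given nonempty $J\subseteq[\ell]$.
\item[(II)] An irreducible component of the set of nonisotropic pairs with $\det\mathsf H=0$.
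\end{enumerate}
The tensors that have an irregular $\pi$-singular tuple form a proper algebraic subset $\Delta_\pi\subset V_\CC$. Over its complement, the $\pi$-singular tuples form a connected finite covering space.
\end{lem}

\begin{proof}
If $x$ is not isotropic, then $\xi\mapsto\hat\xi$ is injective, so \eqref{eq:singular} imposes $\sum_i(n_i-1)$ independent linear conditions on $\tA$. The nonisotropic pairs thus form a vector bundle over an irreducible base, with total dimension $D$. On each fiber, $\det\mathsf H$ is, up to sign, a monic polynomial in $\lambda$. This gives the sets of kind (II).

If $J\neq\emptyset$ indexes the isotropic factors, the kernel of $\xi\mapsto\hat\xi$ consists of the tuples $\xi_i=c_ix_i$ with $\sum_ic_i=0$ and $c_i=0$ for $i\notin J$. The fiber dimension therefore rises by $|J|-1$, while the base has codimension $|J|$. This gives the sets of kind (I).

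The irregular pairs form a closed set and $\prod_i\PP(W_i)$ is projective, so $\Delta_\pi$ is algebraic of dimension at most $D-1$. Over its complement, the projection $(\tA,x)\mapsto\tA$ is a proper local biholomorphism, and hence a finite covering. Its total space is Zariski open in the vector bundle above, so it is connected.
\end{proof}

The next lemma is the main geometric step. It exploits the fact that different unfoldings have different symmetry groups.

\begin{lem}[Distinct Branch Loci]\label{lem:branch}
If $\pi,\tau\in\Pk\setminus\{\onek\}$ are distinct, then $\Delta_\pi\cap\Delta_\tau$ contains no hypersurface.
\end{lem}

\begin{proof}
Suppose that an irreducible hypersurface $\Sigma$ lies in both sets. It is a component of each. It is therefore invariant under the connected group $SO(V_B\otimes\CC)$ for every block $B$ of $\pi$ or of $\tau$. Let $\mathfrak k$ be the Lie algebra of the stabilizer of $\Sigma$ in $SO(V_\CC)$.

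After exchanging $\pi$ and $\tau$ and renumbering blocks if necessary, we may assume that some block of $\tau$ contains modes $p\in B_1$ and $q\in B_2$. Then $\mathfrak k$ contains $\Lambda_0\otimes S_0$ whenever $\Lambda_0$ is a real skew-symmetric matrix on mode $p$ and $S_0$ is a real symmetric matrix on mode $q$. Here and below we omit identity factors. The real traceless symmetric operators on $V_{B_2}$ form an irreducible representation of $SO(V_{B_2})$. Conjugating by this group and taking linear combinations, we obtain a nonzero skew-symmetric $\Lambda$ on $W_1$ such that
\begin{equation}\label{eq:symmetries}
\Lambda\otimes S\in\mathfrak k\quad\text{for every symmetric $S$ on $W_2$}.
\end{equation}
The same holds with the two factors exchanged, for a nonzero skew-symmetric $\Lambda'$ on $W_2$.

One of the irreducible sets $\mathcal R$ of Lemma~\ref{lem:irregular} maps dominantly to $\Sigma$. At a generic point $(\tA,x)$ of $\mathcal R$, the differential of this map is onto the tangent space of $\Sigma$. We compute a normal vector to $\Sigma$ in each of the two cases.

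\emph{Kind \textup{(I)}.} Pairing \eqref{eq:singular} with $x_i$ shows that $\ip{\tA}{\hat x}=0$ on $\mathcal R$, and that $\lambda_i=0$ for $i\notin J$. Differentiating along a curve in $\mathcal R$ gives
\[
\ip{\dot\tA}{\hat x}=-\sum_i\lambda_i\ip{x_i}{\dot x_i}=0,
\]
since $\ip{x_i}{\dot x_i}=0$ for $i\in J$. Thus $\hat x$ is normal to $\Sigma$. The closure of the set of normal directions of $\Sigma$ is consequently the Segre product $\overline Y=Y_1\times\cdots\times Y_\ell$, where $Y_i$ is $\PP(W_i)$ or a component of its isotropic quadric. The stabilizer of $\Sigma$ preserves this set. By \eqref{eq:symmetries}, the vector
\begin{equation}\label{eq:tangent}
\Lambda x_1\otimes Sx_2\otimes x_3\otimes\cdots\otimes x_\ell
\end{equation}
must be tangent at $\hat x$ to the cone over $\overline Y$. Choose $S$ with $Sx_2\notin\CC x_2$.

Each $Y_i$ is irreducible, and it spans $W_i$ unless $n_i=2$ and $Y_i$ is a point. If $Y_1$ spans $W_1$, it lies in no eigenspace of $\Lambda$, so $\Lambda x_1\notin\CC x_1$ for generic $x_1\in Y_1$. Then \eqref{eq:tangent} is not even tangent to the cone of all rank-one tensors. If $Y_2$ spans $W_2$, we argue in the same way with $\Lambda'$. If both are points, all tangent vectors have the factor $x_1\otimes x_2$. But \eqref{eq:tangent} does not, because a nonzero skew-symmetric $2\times2$ matrix is invertible. Each alternative is a contradiction.

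\emph{Kind \textup{(II)}.} Differentiating \eqref{eq:singular}, pairing with $\xi_i$ and summing over $i$ gives $\ip{\dot\tA}{\hat\xi}+\mathsf H(\xi,\dot x)=0$. Hence $\hat\xi$ is normal to $\Sigma$ whenever $\xi\in\ker\mathsf H$. For $M\in\mathfrak k$, the vector $M\tA$ is tangent to $\Sigma$ and $M$ is skew-symmetric. At a generic point of $\mathcal R$ we therefore have
\begin{equation}\label{eq:normal}
\ip{\tA}{M\hat\xi}=0\qquad\text{for all }M\in\mathfrak k,\ \xi\in\ker\mathsf H .
\end{equation}

The group $\prod_iSO(W_i)$ preserves $\mathcal R$ and is transitive on nonisotropic tuples. We may thus fix a generic $x$, for which $u=\Lambda x_1\in x_1^\perp$ and $\Lambda'x_2\in x_2^\perp$ are nonzero. The fiber of $\mathcal R$ over $x$ is a union of components of $\{\det\mathsf H=0\}$. This determinant is monic in $\lambda$ up to sign and does not involve the $\tA_I$ with $|I|\geq3$. So at a generic point of the fiber the component $\tA_{12}$ is generic, and the $\tA_I$ with $|I|\geq3$ can be varied freely without changing $\mathsf H$.

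Take $0\neq\xi\in\ker\mathsf H$. For $w\in x_2^\perp$ and $M=\Lambda\otimes ww^T$, equation \eqref{eq:normal} reads
\[
\ip{w}{\xi_2}\,\tA_{12}(u,w)=0 .
\]
The second factor is a nonzero linear form in $w$, so $\xi_2=0$. Using $\Lambda'$, we likewise get $\xi_1=0$. Now fix $0\neq w\in x_2^\perp$ and take $M=\Lambda\otimes(wx_2^T+x_2w^T)$. Equation \eqref{eq:normal} becomes
\[
\sum_{i\geq3}\tA_{12i}(u,w,\xi_i)=0 .
\]
As the $\tA_{12i}$ vary freely while $\xi$ stays fixed, $\xi_i=0$ for all $i\geq3$. Hence $\xi=0$, a contradiction.
\end{proof}

\begin{prop}[Independent Monodromy]\label{prop:monodromy}
Let $U=V_\CC\setminus\bigcup_{\pi\neq\onek}\Delta_\pi$. The finite covering
\[
\widetilde U=\Big\{(\tA,z)\colon\tA\in U,\ z\in\prod_{\pi\in\Pk}Z_\pi(\tA)\Big\}
\]
of $U$ is an irreducible variety.
\end{prop}

\begin{proof}
Fix a base point in $U$ and a partition $\pi\neq\onek$. Since $V_\CC$ is simply connected, the fundamental group of $V_\CC\setminus\Delta_\pi$ is generated by meridians. Such a loop follows a path to a generic point of a hypersurface component of $\Delta_\pi$, goes around the boundary of a small transverse disk, and returns along the same path. By Lemma~\ref{lem:branch}, the path and the whole disk can be chosen to avoid $\Delta_\tau$ for every $\tau\neq\pi$. These loops then lie in $U$ and act trivially on $Z_\tau$ for $\tau\neq\pi$. By Lemma~\ref{lem:irregular}, they generate a transitive action on $Z_\pi$. Letting $\pi$ vary, we get a transitive action on the product. Thus the smooth variety $\widetilde U$ is connected, and so irreducible.
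\end{proof}

\section{A dimension formula on the partition lattice}\label{sec:formula}

\begin{defn}
For $\cF\subseteq\Pk$ and $\tA\in U$, let $H_\cF(\tA)\subseteq V_\CC$ be the linear span of $\bigcup_{\pi\in\cF}Z_\pi(\tA)$. Let $\rho(\cF)$ be its maximal dimension over $U$, which is attained at generic $\tA$. We abbreviate $H_{\{\pi\}}$ and $\rho(\{\pi\})$ to $H_\pi$ and $\rho(\pi)$.
\end{defn}

\begin{thm}[Dimension formula]\label{thm:formula}
For every format and every $\cS\subseteq\Pk$,
\begin{equation}\label{eq:formula}
\delta(\cS)=\min_{\cF\subseteq\cS}\big\{\rho(\cF)+|\cS\setminus\cF|\big\},
\end{equation}
and the Jacobian of $L_\cS$ has this rank at a generic real tensor. If the format is cubical and $\cS$ is symmetric, then the minimum is attained at a symmetric family $\cF$.
\end{thm}

\begin{rmk}
The left side concerns global maxima over real unit vectors. The right side involves only the spans of all complex critical points. The passage from one to the other is modeled on the uniform position principle for algebraic curves~\cite[Chapter~III]{ACGH}.
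\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
We use the following form of Rado's theorem~\cite{Rado}, \cite[Section~11.2]{Oxley}. If $(Z_\pi)_{\pi\in\cS}$ are nonempty finite sets of vectors, then the largest rank of a family $(z_\pi)$ with $z_\pi\in Z_\pi$ is
\[
\min_{\cF\subseteq\cS}\Big\{\dim\operatorname{span}\bigcup_{\pi\in\cF}Z_\pi+|\cS\setminus\cF|\Big\}.
\]
Hence the maximal rank of $(z_\pi)_{\pi\in\cS}$ over $\widetilde U$ is the right side $r$ of \eqref{eq:formula}. The rank is less than $r$ on a proper closed subset of $\widetilde U$. By Proposition~\ref{prop:monodromy}, this subset has dimension less than $D$. So for generic $\tA$, and in particular for generic real $\tA$, \emph{every} choice of $z_\pi\in Z_\pi(\tA)$ has rank $r$.

Each function $\norm{\cdot}_\pi$ is semialgebraic, and so is continuously differentiable near a generic real tensor. A maximizer $\hat x$ is a subgradient, and therefore equals the gradient there. By the Lagrange condition, $[\hat x]\in Z_\pi(\tA)$. The Jacobian of $L_\cS$ thus has rank $r$ on a dense open semialgebraic set. The image of that set has dimension $r$ and, by continuity, is dense in $L_\cS(V)$. This proves \eqref{eq:formula}.

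Finally, $\cF\mapsto\rho(\cF)-|\cF|$ is submodular, so the union of all its minimizers is a minimizer. In the cubical case the function is invariant under permutations of the modes, and hence so is this union.
\end{proof}

\begin{cor}\label{cor:finite}
In a cubical format, $\delta(\cS)\leq N$, with equality if and only if $\cS$ is finitely determining.
\end{cor}

\begin{proof}
A diagonal tensor with distinct positive diagonal entries has finite stabilizer in $G$. A generic orbit therefore has dimension $k\binom d2=D-N$. Since $L_\cS$ is constant on orbits, its Jacobian has rank at most $N$. If $\delta(\cS)<N$, the fiber through a generic tensor contains a manifold of dimension $D-\delta(\cS)>\dim G$, and so it contains infinitely many orbits.

Suppose that $\delta(\cS)=N$. Let $p\colon V\to\R^m$ be given by generators of the ring of $G$-invariant polynomials. As $G$ is compact, the fibers of $p$ are the orbits. Hence $\dim p(V)\leq N$, and $L_\cS=\overline L\circ p$ for a semialgebraic map $\overline L$ on $p(V)$. The set $E$ of values over which $\overline L$ has an infinite fiber has dimension less than $N$. Since $L_\cS$ has rank $N$ generically, the semialgebraic set $L_\cS^{-1}(E)$ has empty interior. It thus lies in a proper algebraic subset.
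\end{proof}

\section{Linear spans of singular tuples}\label{sec:spans}

From now on the format is cubical. We bound $\rho$ from below in three ways. The first uses sparse tensors.

\begin{lem}[Isolated Entries]\label{lem:words}
Let $\cF\subseteq\Pk\setminus\{\onek\}$ and $C\subseteq[d]^k$. Suppose that for each $w\in C$ there is $\pi(w)\in\cF$ such that no other word of $C$ differs from $w$ only within a single block of $\pi(w)$. Then $\rho(\cF)\geq|C|$.
\end{lem}

\begin{proof}
Let $\tA=\sum_{w\in C}a_we_w$, where the $e_w$ are the standard basis tensors. The hypothesis says that $e_w$ is a $\pi(w)$-singular tuple of $\tA$. Its form $\mathsf H$ is $-a_wI$ plus a matrix that does not involve $a_w$. For generic coefficients, all these tuples are therefore regular. They persist, and remain linearly independent, for nearby tensors in $U$.
\end{proof}

The second bound concerns a single partition $\pi\neq\onek$. Let $b(\pi)$ be its largest block size, and order its blocks so that $n_1=d^{b(\pi)}$. We call $\pi$ \emph{balanced} if $n_1-1\leq\sum_{i\geq2}(n_i-1)$.

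\begin{lem}[One Partition]\label{lem:single}
Let $\pi\neq\onek$ and $R=\prod_{i\geq2}\binom{n_i+1}2$.
\begin{enumerate}
\item[(a)] If $\pi$ is balanced, then $\rho(\pi)=D-\sum_{i}\binom{n_i}2$.
\item[(b)] Otherwise, $\rho(\pi)\geq R\,(1-e^{-D/R})-\sum_{i\geq2}\binom{n_i}2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is \cite[Proposition~3.6]{DOT}. For part (b), we eliminate the largest factor and then adapt the Koszul argument of that paper.

Let $X=\prod_{i\geq2}\PP(W_i)$, and let $\Gamma_t$ be the space of forms on $X$ of degree $t$ in each factor. Thus $\dim\Gamma_1=P:=D/n_1$ and $\dim\Gamma_2=R$. The slices of a generic $\tA$ along the first block are generic forms $a_1,\dots,a_{n_1}\in\Gamma_1$. They have no common zero, because $n_1>\dim X$. The first equation in \eqref{eq:singular} says that $x_1$ is proportional to $(a_j(x_2,\dots,x_\ell))_j$. After this substitution, the others become
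\[
\sum_ja_j\nabla_{x_i}a_j\in\CC x_i\qquad(i\geq2).
\]
They define the zero scheme $Z$ of a section of $\mathcal E=\bigoplus_{i\geq2}\mathcal Q_i(2,\dots,1,\dots,2)$, where $\mathcal Q_i$ is the quotient bundle of $\PP(W_i)$ and the $1$ is in position $i$. The bundle has rank $\dim X$, and $Z$ is finite and reduced by Lemma~\ref{lem:irregular}. The Koszul complex therefore resolves $\mathcal I_Z(2,\dots,2)$. Its $r$th term is
\[
K_r=\Big(\bigwedge\nolimits^r\mathcal E^*\Big)(2,\dots,2)
=\bigoplus_{r_2+\dots+r_\ell=r}\ \bigotimes_{i\geq2}\Omega^{r_i}_{\PP(W_i)}(2r_i-2r+2).
\]

By Bott's formula~\cite[Lemma~3.1]{DOT}, $H^q(\PP^m,\Omega^p(t))$ vanishes unless $q=0$ and $t>p$, or $q=p$ and $t=0$, or $q=m$ and $t<p-m$. Consider a summand of $K_r$ with $r\geq2$. If some $r_i$ equals $r$, the factor $\Omega^r(2)$ has no cohomology. Otherwise all twists are nonpositive, so the $i$th factor has cohomology only in degrees at least $r_i$. The K\"unneth formula gives $H^{r-1}(K_r)=0$ for all $r\geq2$. Hence $H^0(K_1)$ surjects onto the space of forms in $\Gamma_2$ that vanish on $Z$. That space thus has dimension at most $\dim H^0(K_1)=\sum_{i\geq2}\binom{n_i}2$.

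A tensor with slices $y_j\in\Gamma_1$, viewed as a linear functional, takes the value $\sum_ja_jy_j$ on a singular tuple. So $\rho(\pi)$ is the dimension of the restriction of $\sum_ja_j\Gamma_1$ to $Z$, and
\begin{equation}\label{eq:restriction}
\rho(\pi)\geq\dim\sum_ja_j\Gamma_1-\sum_{i\geq2}\binom{n_i}2 .
\end{equation}

It remains to estimate the first term. A product of unitary groups acts irreducibly on $\Gamma_2$. Fix an invariant Hermitian product, and write $\Pi_E$ for the orthogonal projection onto a subspace $E$. For $0\neq a\in\Gamma_1$ and a Haar-distributed group element $g$, Schur's lemma gives
\[
\mathbb E\,\dim\big(E\cap(ga)\Gamma_1\big)\leq\mathbb E\,\operatorname{tr}\big(\Pi_E\Pi_{(ga)\Gamma_1}\big)=\frac PR\dim E .
\]
For some $g$, the codimension of $E+(ga)\Gamma_1$ is therefore at most $1-P/R$ times that of $E$. Choosing the $a_j$ one at a time, we reach codimension at most $R(1-P/R)^{n_1}\leq Re^{-D/R}$. By semicontinuity, generic $a_j$ do at least as well. Inserting this into \eqref{eq:restriction} completes the proof.
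\end{proof}

\begin{cor}\label{cor:single}
Let $\pi$ have $\ell\geq2$ blocks, and let $b=b(\pi)$.
\begin{enumerate}
\item[(a)] We have $\rho(\pi)\geq D-2^kd^{2b}$.
\item[(b)] If $\ell\geq3$ and $d\geq4$, then $\rho(\pi)\geq\frac13\min\{D,(d^2/2)^{k-b}\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Note that $R\geq2^{1-\ell}(D/n_1)^2\geq(d^2/2)^{k-b}$. Part (a) follows from $\sum_i\binom{n_i}2\leq\ell n_1^2/2$ and
\[
R(1-e^{-D/R})\geq D-\frac{D^2}{2R}\geq D-2^{\ell-2}n_1^2 .
\]

For part (b), observe that the sum of two or more numbers, each at least $c\geq2$, is at most $2/c$ times their product. In particular $n_1\sum_{i\geq2}n_i\leq2D/d\leq D/2$. If $\pi$ is balanced, this gives $\sum_i\binom{n_i}2\leq n_1\sum_{i\geq2}n_i\leq D/2$. Otherwise, $\sum_{i\geq2}\binom{n_i}2$ is at most $D/4$, and it is also at most $2R/\binom{d+1}2\leq R/4$. Since $R(1-e^{-D/R})\geq(1-1/e)\min\{D,R\}$ and $1-1/e-1/4>1/3$, the bound follows.
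\end{proof}

The third bound shows that the permutations of one fine balanced partition already span as much as possible. It relies on the following fact.

\begin{lem}\label{lem:injective}
Let $\mathcal B$ be a family of subsets of $[k]$, and let $\mathcal M=\sum_{B\in\mathcal B}\operatorname{End}(V_B)\otimes I$. If $\dim\mathcal M\leq D/2$, then for generic $\tA\in V$ no nonzero skew-symmetric $M\in\mathcal M$ satisfies $M\tA=0$.
\end{lem}

\begin{proof}
Let $(M_a)$ be a basis of $\mathcal M$ that is orthonormal for the Frobenius inner product. The operator $\sum_aM_aM_a^T$ does not depend on the basis, so it commutes with the irreducible action of $G$. Taking traces shows that it equals $(\dim\mathcal M/D)I$.

For $r\geq1$, let $\mathcal M_r$ be the semialgebraic cone of skew-symmetric elements of $\mathcal M$ of rank $r$. Let $T$ be its tangent space at a point $M$ of a smooth stratum of top dimension, and let $Q$ be the orthogonal projection onto the range of $M$. Since the rank is constant, every $M'\in T$ satisfies $(I-Q)M'(I-Q)=0$. Hence $\norm{M'}_F^2\leq2\norm{QM'}_F^2$. Choosing $(M_a)$ to extend an orthonormal basis of $T$, we find
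\[
\dim\mathcal M_r\leq2\sum_a\norm{QM_a}_F^2=\frac{2r\dim\mathcal M}{D}\leq r .
\]
The pairs $(M,\tA)$ with $M\in\mathcal M_r$, $\norm M_F=1$ and $M\tA=0$ thus form a set of dimension at most $(r-1)+(D-r)<D$. Its projection misses a generic tensor.
\end{proof}

\begin{prop}[Full Span]\label{prop:full}
Let $\pi$ be balanced with $4\sum_in_i^2\leq D$, and let $\cS$ be its orbit under permutations of $[k]$. Then
\[
\rho(\cS)=N\qquad\text{and}\qquad\delta(\cS)=\min\{|\cS|,N\}.
\]
\end{prop}

\begin{proof}
For $\tau\in\Pk$ let $\mathfrak g_\tau=\bigoplus_{B\in\tau}\mathfrak{so}(V_B\otimes\CC)$, acting on $V_\CC$. Fix a generic real $\tA$, and let $\tau\in\cS$. By Lemma~\ref{lem:injective}, applied to the blocks of $\pi$ and $\tau$ and to real and imaginary parts, the map $M\mapsto M\tA$ is injective on $\mathfrak g_\pi+\mathfrak g_\tau$. By \eqref{eq:singular}, every $\tau$-singular tuple is orthogonal to $\mathfrak g_\tau\tA$. Comparing dimensions with Lemma~\ref{lem:single}(a), we get $H_\tau(\tA)^\perp=\mathfrak g_\tau\tA$. Injectivity then yields
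\[
H_\cS(\tA)^\perp=\bigcap_{\tau\in\cS}\mathfrak g_\tau\tA=\Big(\bigcap_{\tau\in\cS}\mathfrak g_\tau\Big)\tA .
\]

Decompose $\operatorname{End}(V_\CC)$ into summands indexed by the sets $I\subseteq[k]$, with traceless factors on $I$ and identity factors elsewhere. An element of $\mathfrak g_\tau$ has components only for sets $I$ that lie in a block of $\tau$. Any two modes are separated by some $\tau\in\cS$. The intersection is therefore $\mathfrak g_{\zerok}$, of dimension $k\binom d2$, and $\rho(\cS)=N$. The only symmetric subfamilies of $\cS$ are $\emptyset$ and $\cS$, so Theorem~\ref{thm:formula} gives $\delta(\cS)$.
\end{proof}

\section{Independence and finite determination for cubical tensors}\label{sec:cubical}

We can now evaluate the dimension formula on the whole lattice.

\begin{thm}[Dimension of the set of landscapes]\label{thm:main}
Consider order-$k$ tensors in $\R^{d\times\cdots\times d}$ with $d,k\geq2$. If $k\geq10^4$ or $d\geq\beta_k$, and hence for all but finitely many pairs $(d,k)$,
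\[
\delta(\Pk)=\min\Big\{\beta_k,\ d^k-k\binom d2\Big\}.
\]
For these pairs, $\Pk$ is independent if and only if $\beta_k\leq N$, and it is finitely determining if and only if $\beta_k\geq N$.
\end{thm}

\begin{rmk}
The constant $10^4$ is chosen to keep the estimates short. Example~\ref{ex:ternary} shows that the same lemmas can settle much smaller cases.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:formula} and Corollary~\ref{cor:finite}, it suffices to show that every nonempty symmetric family $\cF$ satisfies
\begin{equation}\label{eq:goal}
\rho(\cF)+|\Pk\setminus\cF|\geq\min\{\beta_k,N\}.
\end{equation}
This is clear for $\cF=\{\onek\}$, which we exclude from now on. Lemma~\ref{lem:words}, applied to the $d$ constant words, gives $\rho(\cF)\geq d$. This settles the case $d\geq\beta_k$.

Let $k\geq10^4$. Since $\beta_k\leq k!\leq(k-3)^k-k^3$, the assertion for $d=k-3$ is that $\delta(\Pk)=\beta_k$. Padding a tensor with zeros does not change its landscape, so this implies the assertion for all larger $d$. We may thus assume $d\leq k-3$. Choose $\pi\in\cF$ for which $b=b(\pi)$ is smallest.

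\emph{Case 1: $b\leq2$.} Since $d^2-1\leq(k-2)(d-1)$, the partition $\pi$ is balanced. Also $4\sum_in_i^2\leq4kd^4\leq D$. Proposition~\ref{prop:full} gives $\rho(\cF)\geq N$.

\emph{Case 2: $3\leq b\leq k/10$.} The complement of $\cF$ contains all partitions into blocks of size at most two. Hence
\[
|\Pk\setminus\cF|\geq\lfloor k/2\rfloor!\geq k^{k/3}\geq2^kk^{k/5}\geq2^kd^{2b},
\]
and \eqref{eq:goal} follows from Corollary~\ref{cor:single}(a).

\emph{Case 3: $b>k/10$.} A member of $\cF$ can be refined in at least $2^{b-1}-1$ ways by splitting one block in two. Any partition arises by such a split from at most $\binom k2$ partitions. Therefore
\begin{equation}\label{eq:few}
|\cF|\leq\frac{\binom k2}{2^{b-1}-1}\,\beta_k\leq\frac{\beta_k}6 .
\end{equation}
If $D\leq\beta_k/2$, this already gives $|\Pk\setminus\cF|\geq N$. So assume $D>\beta_k/2$. We show that $\rho(\cF)\geq|\cF|$, which implies \eqref{eq:goal}.

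Let $m=\lfloor k/10\rfloor\geq1000$. Placing $1,\dots,m$ in different blocks and distributing the other elements among them shows that $\beta_k\geq m^{k-m}\geq m^{0.9k}$. Thus
\begin{equation}\label{eq:dlarge}
d^2\geq2^{-2/k}m^{1.8}\geq250m\geq24k .
\end{equation}
Let $\cF_2$ consist of the members of $\cF$ with two blocks, and $\cF_3$ of those with at least three.

Suppose that $\cF_2\neq\emptyset$, and let $j\leq k/2$ be the largest size of the smaller block of one of its members. For each $j$-subset $B\subset[k]$ and each integer $1\leq a\leq d/2$, take the word with letter $2a-1$ on $B$ and letter $2a$ elsewhere. No other word of this form agrees with it on all of $B$ or on all of $[k]\setminus B$. Lemma~\ref{lem:words} and \eqref{eq:dlarge} give $\rho(\cF)\geq\lfloor d/2\rfloor\binom kj\geq2\sqrt k\binom kj$. On the other hand, $\binom k{j-t}\leq e^{-t(t-1)/k}\binom kj$ for $t\geq0$, so
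\[
|\cF_2|\leq\sum_{i\leq j}\binom ki\leq\Big(2+\frac{\sqrt{\pi k}}2\Big)\binom kj\leq\sqrt k\binom kj .
\]
We conclude that
\begin{equation}\label{eq:two}
\rho(\cF)\geq2|\cF_2|,
\end{equation}
which also holds if $\cF_2=\emptyset$. If $\cF_3=\emptyset$, then $|\cF|\leq|\cF_2|+1\leq2|\cF_2|$, and we are done.

Otherwise let $s\geq2$ be the largest value of $k-b(\tau)$ for $\tau\in\cF_3$. Counting partitions by the complement of a largest block, and using $\beta_i\leq i!$, we get
\[
|\cF_3|+1\leq\sum_{i=0}^s\binom ki\beta_i\leq2k^s .
\]
By Corollary~\ref{cor:single}(b) and \eqref{eq:dlarge}, either $\rho(\cF)\geq D/3$ or $\rho(\cF)\geq(12k)^s/3$. In the first case $\rho(\cF)\geq\beta_k/6\geq|\cF|$ by \eqref{eq:few}. In the second, $\rho(\cF)\geq2(|\cF_3|+1)$. Averaging this with \eqref{eq:two} gives $\rho(\cF)\geq|\cF_2|+|\cF_3|+1\geq|\cF|$.
\end{proof}

\begin{cor}[Sharp Transition]
Let $\varepsilon>0$, and let $d$ be sufficiently large in terms of $\varepsilon$.
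\begin{enumerate}
\item[(a)] If $2\leq k\leq(e-\varepsilon)\,d\ln d$, then $\Pk$ is independent and not finitely determining.
\item[(b)] If $k\geq(e+\varepsilon)\,d\ln d$, then $\Pk$ is finitely determining and not independent.
\end{enumerate}
\end{cor}

\begin{proof}
For large $d$, Theorem~\ref{thm:main} applies to every $k$. The estimate $\beta_k^{1/k}\sim k/(e\ln k)$ \cite[Chapter~6]{deBruijn} gives $\beta_k<N$ in (a) and $\beta_k>N$ in (b).
\end{proof}

When $d$ is fixed and $k$ is large, far fewer unfoldings are needed. The next result identifies the lowest level that suffices.

\begin{thm}[The first determining level]\label{thm:level}
Fix $d\geq2$.
\begin{enumerate}
\item[(a)] For $k\geq3$, the family of all partitions with at most $d$ blocks is not finitely determining.
\item[(b)] For fixed $\ell\geq d+1$ and all sufficiently large $k$, the family of partitions with exactly $\ell$ blocks is finitely determining.
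\end{enumerate}
\end{thm}

\begin{proof}
Part (a): Each such partition is the set of color classes of a $d$-coloring of $[k]$ in which the element $1$ has the first color. There are thus at most $d^{k-1}<N$ of them, and Corollary~\ref{cor:finite} applies.

Part (b): Note that $\ell\geq3$. Let $\pi$ have two blocks of size $b=\lceil k/\ell\rceil$, and divide the other elements as evenly as possible among $\ell-2$ blocks. The two largest blocks have equal size, so $\pi$ is balanced. For large $k$ we have $4\ell d^{2b}\leq d^k$. All block sizes are $k/\ell+O(1)$, so by Stirling's formula the orbit of $\pi$ has at least $\ell^kk^{-O(1)}>d^k$ members. By Proposition~\ref{prop:full} and Corollary~\ref{cor:finite}, this orbit alone is finitely determining.
\end{proof}

We end the section with two examples of low order.

\begin{exmp}
Let $d=2$ and $k=12$, so that $D=4096$ and $N=4084$. There are $5775$ partitions into three blocks of size four, and $4\cdot3\cdot16^2\leq D$. By Proposition~\ref{prop:full}, the spectral norms of the $16\times16\times16$ unfoldings determine a generic tensor up to finitely many orbits. The spectral norms of all $2047$ matricizations, together with the Frobenius norm, do not.
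\end{exmp}

\begin{exmp}\label{ex:ternary}
For $d=3$, the smallest order at which $\Pk$ is finitely determining is $k=9$. For $k\leq8$ we have $\beta_k<N$; for instance, $\beta_8=4140<6537$. For $k=9$ we have $\beta_9=21147$, $D=19683$ and $N=19656$. Divide the partitions into the following classes.
\begin{center}
\begin{tabular}{lrrr}
\hline
class & size & earlier classes & $\rho$ of each orbit\\
\hline
$b(\pi)\leq2$ & $2620$ & $0$ & $\geq19656$\\
$b(\pi)=3$, attained more than once & $3640$ & $2620$ & $\geq18630$\\
$b(\pi)=3$, attained once & $6384$ & $6260$ & $\geq15900$\\
$b(\pi)=4$ & $6111$ & $12644$ & $\geq7100$\\
$b(\pi)=5$, at least three blocks & $1764$ & $18755$ & $\geq940$\\
all others & $628$ & $20519$ & $\geq0$\\
\hline
\end{tabular}
\end{center}
The first bound is Proposition~\ref{prop:full}. Lemma~\ref{lem:single}(a) gives the second, and gives $13200$ for block sizes $(4,4,1)$. The other partitions in rows three to five are unbalanced, and we use Lemma~\ref{lem:single}(b), whose first term increases with $R$. Write $c=\sum_{i\geq2}\binom{n_i}2$. In row three, $R\geq6^6$ and $c\leq108$. In row four, either $R=6^5$ and $c=15$, or $R\geq9720$ and $c\leq387$. In row five, $R\geq6^4$ and $c\leq354$.

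Given a nonempty symmetric family $\cF$, consider the first class that it meets. Then $\cF$ contains an orbit from this class, and its complement contains all earlier classes. In every row the last two entries add up to at least $N$, which proves \eqref{eq:goal}.
\end{exmp}

\section{Discussion}\label{sec:discussion}

The inequalities of~\cite{WDFS} confine the norm landscape to a polyhedral cone. Our results describe the dimension of the part of this cone that is attained. For cubical tensors, and apart from finitely many pairs $(d,k)$, the landscapes fill a set with nonempty interior until there are more norms than orbit parameters. From that point on, the landscape retains every continuous parameter of a generic orbit. For $k\geq3$ this requires unfoldings of order greater than $d$, so the spectral norms of matricizations never suffice.

We know of no exception to the formula in Theorem~\ref{thm:main}, but we have not proved it for all of the remaining pairs. Theorem~\ref{thm:formula} reduces each of them to computing spans of singular tuples. The same reduction applies to unequal mode dimensions, where we have not evaluated the minimum.

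Our determination results leave a finite ambiguity. It is natural to expect a single orbit once $\beta_k$ exceeds $N$, but a computation of the Jacobian rank cannot show this. Nor do the results give an efficient reconstruction method, and evaluating higher-order spectral norms is itself NP-hard~\cite{HL}. Finally, the landscape of a complex tensor under Hermitian norms records the geometric entanglement of a quantum state across all partitions~\cite{BDDI}. Its critical point equations involve complex conjugation, so an analogue of Lemma~\ref{lem:branch} would need a separate proof.

\end{document}
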